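\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype,fullpage}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Eh}{\widehat{\mathbb{E}}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\fl}{\operatorname{fl}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\risk}{\widehat{\mathcal{R}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{A doubly exponential width barrier for neural network training\\ in floating-point arithmetic}
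\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study gradient descent in the kernel regime for He-initialised ReLU neural networks of depth $L$ and width $n$, where activations and backpropagated signals are rounded to the nearest floating-point number. In exact arithmetic, a width polynomial in $L$ is known to give fast convergence. We prove that, for a fixed mantissa length, the critical width is instead \emph{doubly exponential} in $L$. Let $u$ be the machine epsilon and $\tau=u^{2/3}(L-\log_2\log_2 n)$. If $\tau$ is large, then gradient descent does no better than a constant predictor for $\min\{e^{c\tau},n^\beta\}$ iterations, even on two training samples. If $\tau$ is small or negative, then it fits the data in a bounded number of iterations. The weights are stored exactly, and we assume neither a probabilistic model of round-off nor any property of the trained weights. We prove that each update triggers a chain reaction that decorrelates the deterministic round-off errors within about $\log_2\log_2 n$ layers. This effect is absent from the infinite-width limit.
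\end{abstract}

\noindent\textbf{Keywords:} Round-off errors, backpropagation, overparametrisation, neural tangent kernel.

\smallskip\noindent\textbf{Mathematics Subject Classification:} 65G50, 68T07, 60B20.

\section{Introduction}

A central result in the theory of deep learning is that overparametrisation makes training easy. If the width of a randomly initialised ReLU neural network is polynomially large in its depth and in the number of samples, then gradient descent drives the empirical risk to zero at a geometric rate~\cite{ALS,ZCZG}. The reason is that the weights hardly need to move, so that the network stays close to its linearisation~\cite{JGH}. These results assume exact arithmetic, whereas training is carried out with short mantissas.

Karner, Kazeev and Petersen~\cite{KKP} proposed that the numerical instability of backpropagation prevents training from exploiting depth. They model round-off as independent random perturbations of the updates. Under two assumptions on the iterates, they bound the number of affine pieces of the trained network. They also point out that this gives no lower bound on the error that training achieves. The question behind their work thus remains: \emph{does actual rounding make the training of a standard deep network fail where it would otherwise succeed?}

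We show that it does. For a fixed mantissa length, the number of iterations needed to fit just two samples grows exponentially with $L-\log_2\log_2 n$, where $L$ is the depth and $n$ is the width, assumed large. Overparametrisation removes the slowdown only when $n$ is doubly exponential in $L$. The results are described in Subsection~\ref{sec:contribution}. We first fix the arithmetic and explain the mechanism.

\subsection{Floating-point arithmetic}

For a precision $p\in\N$ and an exponent range $E\in\N$, let
\[
\mathbb{M}=\{0\}\cup\big\{\pm 2^{e}(1+k2^{-p})\colon k\in\{0,\dots,2^p-1\},\ e\in\{-E,\dots,E\}\big\}.
\]
We call $u=2^{-p}$ the machine epsilon. The map $\fl\colon\R\to\mathbb{M}$ returns a nearest element of $\mathbb M$. Ties are broken by a fixed rule that is symmetric under a change of sign. Then $\fl$ is odd and non-decreasing, and $|\fl(y)|\le 2|y|$. If $2^{-E}\le|y|\le 2^E$, then the spacing of $\mathbb M$ at $y$ lies between $u|y|/2$ and $u|y|$. We apply $\fl$ to vectors componentwise.

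\subsection{Instability of deep neural networks due to a chain reaction of round-off errors}\label{sec:mechanism}

This subsection is informal and is not used in the proofs. Compare the forward passes of one sample before and after a gradient step. Suppose that their preactivations in some layer have relative distance $\theta\ll u$. Then a fraction of about $\theta/u$ of the neurons is rounded differently, and each of these changes by about $u$. Rounding therefore turns the distance $\theta$ into
\[
\sqrt{(\theta/u)\,u^2}=\sqrt{u\theta}.
\]
In a wide network, a gradient step creates a distance of size $n^{-O(1)}$. Each layer halves the exponent. After about $\log_2\log_2n$ layers the distance is of order $u$, and the round-off errors of the two passes are unrelated. For all widths up to $2^{32}$, we have $\log_2\log_2 n\le5$.

From there on, each layer adds about $u^2$ to $\theta^2$, while the ReLU removes about $\theta^3$. Hence $\theta$ settles at the order $u^{2/3}$. The forward passes are still close, but in every layer a fraction of order $u^{2/3}$ of the neurons has switched on or off. The gradient computed before the step belongs to the old activation pattern. It predicts the effect of the step only across about $u^{-2/3}$ layers.

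The passes of two \emph{different} samples settle at the same distance. In the only layers where the update is effective, a sample therefore resembles its own previous pass no more than it resembles any other sample. As a result, the update moves all outputs by the same amount.

\subsection{Contribution}\label{sec:contribution}

We prove that training behaves as just described. The framework is given in Section~\ref{sec:framework}. We make two assumptions, both of which can be checked before training starts.
\begin{itemize}
\item[(A)] The inputs have a common norm and distinct directions. Their scale is such that the initial outputs are small and training takes place in the kernel regime. An example is given by unit vectors in dimension about $\sqrt n$.
\item[(B)] The width is polynomially large in the other parameters, including the number of iterations considered. The exponent range is large enough for underflow and overflow to be negligible.
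\end{itemize}
The outcome of training is governed by the number
\begin{equation}\label{eq:tau}
\tau:=u^{2/3}\,(L-\log_2\log_2 n).
\end{equation}

\begin{theorem}[Informal version of Theorem~\ref{thm:gd} and Corollary~\ref{cor:fixed}]
With high probability over the He initialisation, gradient descent with the natural step size behaves as follows. If $\tau$ is large, then the computed risk does not fall appreciably below that of the best constant function for $e^{c\tau}$ iterations. If $\tau$ is small or negative, then it becomes small after a number of iterations independent of $L$, $n$ and $u$.

In particular, fix a sufficiently long mantissa. Fitting two samples takes exponentially many iterations in $L$ for all widths between $e^L$ and $2^{2^{0.99L}}$, and boundedly many for all widths above $2^{2^L}$.
\end{theorem}

The obstruction is not specific to gradient descent or to the square loss. Theorem~\ref{thm:constant} covers methods that form adaptive linear combinations of the computed gradients, such as minibatch and momentum methods. It also shows that the first-layer gradients computed for the same sample in two different iterations are almost orthogonal.

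The main step is Theorem~\ref{thm:kernel}. It gives a non-asymptotic formula for the computed outputs along the whole training sequence. The usual linearisation of the network is unavailable, because the computed activations are piecewise constant in the weights and a positive fraction of the neurons switches in every iteration. We linearise the average response of a layer instead. This argument needs the backpropagated vectors of all past iterations to be quantitatively linearly independent, and the chain reaction itself supplies this independence.

Our results do not cover more than $n^\beta$ iterations, where $\beta>0$ is small. They also do not cover the feature-learning regime or architectures with skip connections. The constants are not optimised, and the widths required by the proofs are far from practical.

\subsection{Related work}

This work is motivated by~\cite{KKP}, which builds on the count of activation patterns in~\cite{HR}. The unstable network exhibited in~\cite{KKP} is constructed by hand and relies on cancellation. The instability studied here occurs for typical weights. Probabilistic rounding error analysis~\cite{HM} postulates randomness of the round-off errors. Here they are deterministic functions of the weights.

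The propagation of correlations through random networks was studied in~\cite{Poole,Schoenholz}. Injected noise is known to limit the depth over which inputs can be distinguished~\cite{Schoenholz,Pretorius}. Closest to our work, Blumenfeld, Gilboa and Soudry~\cite{BGS} developed such a theory for quantised activations at infinite width. They observed that the correlation map has infinite slope at $1$ and computed a trade-off between quantisation and depth. They argued that poor signal propagation harms the test error, and noted that it need not prevent fitting the training data. Lemma~\ref{lem:neuron} is a calculation of this kind for floating-point formats. Our theorems show that the effect on the training error is decided by the width. The square-root growth of perturbations is familiar from networks of binary neurons~\cite{vVS}; see also~\cite{BKKH}.

Existing rigorous results on training with discontinuous activations point in the opposite direction to ours. An infinite-width tangent kernel for surrogate gradients is constructed in~\cite{EMG} by smoothing the activation. Eamaz~\cite[Theorems 8 and 9]{Eamaz} considers activations rounded to a uniform grid, a contractive initialisation with random biases, and an output layer initialised at zero. In that setting the hidden features stay close to their initial values, the fitting time is bounded independently of the depth, and a width logarithmic in the depth suffices. Our results show that neither conclusion carries over to the He initialisation in floating-point arithmetic.

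Our proof uses the Gaussian conditioning technique of Bolthausen~\cite{Bolthausen}, as developed in~\cite{BM,Yang}. The completion of the innovations to independent Gaussian vectors follows~\cite{LW}. To handle the discontinuities, we combine this with the bound on the Vapnik--Chervonenkis (VC) dimension from~\cite{GJ}.

\section{Framework}\label{sec:framework}

We define the networks, their evaluation in floating-point arithmetic, and the admissible training methods. We then state and discuss the two assumptions. Throughout, $\varrho(y)=\max\{0,y\}$.

\begin{definition}
A \emph{neural network} of depth $L$, width $n$ and input dimension $d$ is a sequence $\Phi=((A_1,b_1),\dots,(A_L,b_L))$ with $A_l\in\R^{N_l\times N_{l-1}}$ and $b_l\in\R^{N_l}$, where $N_0=d$, $N_1=\dots=N_{L-1}=n$ and $N_L=1$. It is \emph{He-initialised}~\cite{He} if the biases vanish and the matrix entries are independent centred Gaussians, those of $A_l$ having variance $2/N_{l-1}$.
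\end{definition}

\begin{definition}[Backpropagation in floating-point arithmetic]\label{def:backprop}
For $x\in\R^d$, the \emph{forward pass} of $\Phi$ is
\[
h_0=x,\qquad z_l=A_lh_{l-1}+b_l,\qquad h_l=\varrho(\fl(z_l))\qquad(1\le l\le L-1),
\]
and the \emph{computed output} is $f=A_Lh_{L-1}+b_L$. The \emph{backward pass} is
\[
\delta_L=1,\qquad g_l=A_{l+1}^T\delta_{l+1},\qquad \delta_l=\one_{z_l>0}\,\fl(g_l)\qquad(L-1\ge l\ge1),
\]
with a componentwise product. The \emph{computed gradient} is $\nabla=((\delta_lh_{l-1}^T,\delta_l))_{l=1}^L$.
\end{definition}

\begin{remark}
There is only one rounding per neuron and pass. As in~\cite[Appendix A.1]{KKP}, the weights are real numbers, so no update is lost by being too small. Inner products are accumulated exactly. This is an idealisation of mixed-precision training~\cite{Mixed}.
\end{remark}

Let $(x_i,y_i)_{i=1}^M$ be training samples, with $M\ge2$, and let $T\in\N$. A \emph{pass} is a pair $a=(t,i)$ with time $t\in\{0,\dots,T\}$ and sample $i\in\{1,\dots,M\}$. We write $t(a)=t$, and $b\prec a$ if $t(b)<t(a)$. The superscript $a$ marks the quantities of Definition~\ref{def:backprop} for the network $\Phi^t$ and the input $x_i$.

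We write $\sigma=|x_1|/\sqrt d$. Step sizes are measured in units of a deterministic number
\[
\lambda_*=\frac{e^{O(u^2L)}}{(L-1)\,n\sigma^2},
\]
defined in~\eqref{eq:weights}. The denominator is the usual infinite-width value of the squared norm of the gradient, so this is the natural step size of the kernel regime.

\begin{definition}\label{def:training}
A \emph{training sequence} consists of a He-initialised network $\Phi^0$ and the networks
\[
\Phi^t=\Phi^0+\lambda_*\sum_{b\colon t(b)<t}\omega^t_b\,\nabla^b\qquad(1\le t\le T).
\]
The coefficients $\omega_b^t\in\R$ may depend measurably on the results of all passes before time $t$ and on independent randomness. The sequence is \emph{$B$-admissible} if, for all $t\ge1$,
\[
\max_{b}|\omega_b^t|\le B\qquad\text{and}\qquad\max_{b\colon t(b)=t-1}|\omega_b^t|\ge 1/B.
\]
The \emph{computed risk} is $\risk_t=\frac1M\sum_i(f^{(t,i)}-y_i)^2$. \emph{Gradient descent} for this risk with step size $\eta\lambda_*/2$ is the training sequence with $\omega^t_{(s,i)}=\eta\,(y_i-f^{(s,i)})/M$.
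\end{definition}

Fix $\alpha\in(0,1/4]$. Let $\beta>0$ be a sufficiently small absolute multiple of $\alpha$, and set $B=n^\beta$.

\begin{assumption}\label{as:a}
All inputs have norm $\sigma\sqrt d\le1$, where $n^{-1/2+\alpha}\le\sigma\le n^{-\alpha}$. Their pairwise angles are at least $1/B$.
\end{assumption}

\begin{assumption}\label{as:b}
Each of $M$, $T$, $L$, $1/u$ and $e^{u^2L}$ is at most $B$, and $4\log_2n\le E\le n$. Moreover, $L$ and $1/u$ exceed a sufficiently large constant depending on $\alpha$.
\end{assumption}

The initial outputs have size $\sigma$, so the upper bound on $\sigma$ makes them small. Changing an output by a constant changes the preactivations by a relative amount of order
\[
\gamma:=\frac1{\sigma\sqrt n}\in[n^{-1/2+\alpha},n^{-\alpha}],
\]
so the lower bound on $\sigma$ places us in the kernel regime. Assumption~\ref{as:b} puts no upper bound on the width. For gradient descent, admissibility will be proved and is not an assumption.

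We denote by $c,C$ positive absolute constants that may change from line to line. We write $X=\Ot(Y)$, or $|X|\lesssim Y$, if $|X|\le B^CY$. By the choice of $\beta$, every such factor $B^C$ is negligible against the fixed positive powers of $n^\alpha$ that occur below. Note that $n$ is large, because $L\le n^\beta$.

\section{The risk of gradient descent in floating-point arithmetic}

We first describe the effect of rounding in one neuron. We then give a formula for the computed outputs along a training sequence, and finally deduce the bounds on the risk. The proofs are in the appendix.

\subsection{Rounding in one neuron}

A \emph{rounding map} is a function $\psi(y)=\fl(sy)/s$ with $s\in[1/n,n]$. Put $\phi=\varrho\circ\psi$. Let $\xi,\xi'$ be standard Gaussians, jointly Gaussian with correlation $\cos\theta$, and let $\mu$ be their density. Define
\begin{equation}\label{eq:maps}
\cC(\cos\theta)=\frac{\E\,\phi(\xi)\phi(\xi')}{\E\,\phi(\xi)^2},\qquad
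P(\theta)=2\int\PP(\xi'>0\mid\xi=y)\,\mu(y)\,d\phi(y),\qquad \chi(\theta)=\frac{P(\theta)}{P(0)}.
\end{equation}
The map $\cC$ propagates the angle between two passes through a layer. The number $\chi(\theta)$ will be the fraction of an update from one pass that a layer transmits in the other. We write $\theta_*=u^{2/3}$.

\begin{lemma}\label{lem:neuron}
Under Assumption~\ref{as:b}, every rounding map has the following properties.
\begin{enumerate}[(i)]
\item $\cC$ is non-decreasing on $[-1,1]$ and $\cC(0)\ge1/4$. For $\theta\in[0,\pi]$,
\[
cu\min\{\theta,u\}\le1-\cC(\cos\theta)\le C\theta.
\]
\item For $\theta\in[0,\pi/2]$, there is $V(\theta)$ with $cu\min\{\theta,u\}\le V(\theta)\le Cu^2$ such that
\[
\cC(\cos\theta)=\cos\theta+\frac{\sin\theta-\theta\cos\theta}{\pi}-V(\theta)+O(u^2\theta^{1/2}).
\]
\item For $\theta\in(0,\pi/2]$, we have $\cC'(\cos\theta)=1-\theta/\pi+O(u^2\theta^{-3/2}+u^4\theta^{-4})$.
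\item $\chi\colon[0,\pi]\to[0,1]$ is $C$-Lipschitz, and $\chi(\theta)=1-(1+O(u))\,\theta/\pi+O(1/n)$.
\end{enumerate}
\end{lemma}

For $q>0$, let $\psi_q(y)=\psi(\sqrt q\,y)/\sqrt q$. We denote the functions~\eqref{eq:maps} for $\psi_q$ by $\cC_{[q]}$, $P_{[q]}$, $\chi_{[q]}$, and set
\[
Q(q)=\E\,\psi(\sqrt q\,\xi)^2,\qquad \kappa(q)=\E\,\xi\psi_q(\xi)=P_{[q]}(0).
\]

\begin{lemma}\label{lem:smooth}
Let Assumption~\ref{as:b} hold and let $\psi$ be a rounding map.
\begin{enumerate}[(i)]
\item For every centred Gaussian $Y$, of any variance, and all $r\ge0$, we have $\E[\psi(Y+r)-\psi(Y-r)]\le8r$. The same holds for $\phi$.
\item On the interval of $q$ for which $\psi_q$ is a rounding map, each of $Q(q)/q$, $Q'(q)$ and $\kappa(q)$ equals $1+O(u^2)$. Moreover, $P_{[q]}(\theta)$ is $C$-Lipschitz in $\log q$.
\end{enumerate}
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:neuron}.

\subsection{The computed outputs along a training sequence}

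From now on, $\psi$ is the rounding map with $s=\sqrt2\sigma$, the scale of the forward pass. The rounding map with $s=\sqrt{2/n}$, the scale of the backward pass, is $\tilde\psi$, and the associated functions are $\tilde Q$ and $\tilde\kappa$. Define
\[
q_1=1,\quad q_{l+1}=Q(q_l),\qquad \tilde q_{L-1}=1,\quad \tilde q_{l-1}=\tilde Q(\tilde q_l),\qquad m_l=\kappa(q_l)\,\tilde\kappa(\tilde q_l),
\]
and abbreviate $\cC_l=\cC_{[q_l]}$ and $\chi_l=\chi_{[q_l]}$. Finally, let
\begin{equation}\label{eq:weights}
w_l=q_l\prod_{k=l}^{L-1}m_k,\qquad\Lambda=\sum_{l=2}^Lw_l,\qquad\lambda_*=\frac{\gamma^2}{\Lambda}.
\end{equation}
By Lemma~\ref{lem:smooth}, $w_{l+1}/w_l=1+O(u^2)$, and $q_l,\tilde q_l,w_l$ are all of the form $e^{O(u^2L)}\in[B^{-C},B^C]$.

For passes $a,b$ and $1\le l\le L$, let $\theta_l^{ab}$ be the angle between $h_{l-1}^a$ and $h_{l-1}^b$. It is at most $\pi/2$ for $l\ge2$. Set
\begin{equation}\label{eq:kernel}
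K^{ab}=\sum_{l=2}^L\frac{w_l}{\Lambda}\,\cos\theta_l^{ab}\prod_{k=l}^{L-1}\chi_k(\theta_k^{ab})\in[0,1].
\end{equation}

\begin{theorem}\label{thm:kernel}
Let Assumptions~\ref{as:a} and~\ref{as:b} hold and consider a $B$-admissible training sequence. There is an absolute constant $c_0\in(0,1]$ such that, with probability at least $1-1/n$, all passes $a\ne b$ satisfy
\begin{align}
\cos\theta_{l+1}^{ab}&=\cC_l(\cos\theta_l^{ab})+\Ot(\gamma)&&(1\le l\le L-1),\label{eq:orbit}\\
\theta_l^{ab}&\ge c_0\,u\,n^{-2^{4-l}}&&(4\le l\le L),\label{eq:chain}\\
|\cos\angle(\delta_1^a,\delta_1^b)|&\le\prod_{l=1}^{L-1}(1-\theta_l^{ab}/\pi)+\Ot(n^{-\alpha/8}),\label{eq:grad}
\end{align}
and every pass $a$ satisfies
\begin{equation}\label{eq:output}
f^a=\sum_{b\prec a}\omega_b^{t(a)}K^{ab}+\Ot(n^{-\alpha/8}).
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:kernel}.

\begin{remark}
Formula~\eqref{eq:output} resembles training with a tangent kernel, but $K^{ab}$ depends on the passes and not only on the samples. Estimate~\eqref{eq:chain} is the chain reaction of Subsection~\ref{sec:mechanism}. It applies to two passes of the same sample, and it becomes void if $n\to\infty$ at fixed depth.
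\end{remark}

\subsection{The risk during the full iteration}

If $\tau$ is large, then $K^{ab}$ is almost the same for all pairs of distinct passes. This gives the following result, proved in Appendix~\ref{app:constant}.

\begin{theorem}\label{thm:constant}
Let Assumptions~\ref{as:a} and~\ref{as:b} hold and consider a $B$-admissible training sequence. With probability at least $1-1/n$, there is $K_*\in[0,1]$ such that, for all $t\le T$ and $i\le M$,
\begin{equation}\label{eq:constant}
\Big|f^{(t,i)}-K_*\sum_b\omega_b^t\Big|\le Ce^{-c\tau}\sum_b|\omega_b^t|+n^{-\beta}.
\end{equation}
On the same event, $|\cos\angle(\delta_1^a,\delta_1^b)|\le Ce^{-c\tau}+n^{-\beta}$ for all passes $a\ne b$.
\end{theorem}

The term $K_*\sum_b\omega_b^t$ does not depend on the sample. To separate the outputs of two samples by a constant, an admissible method must therefore use coefficients of total size at least $ce^{c\tau}$. The bound also applies to test points, which can be included as samples with coefficient zero.

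We now state the main result. Its proof is in Appendix~\ref{app:gd}.

\begin{theorem}\label{thm:gd}
Let Assumptions~\ref{as:a} and~\ref{as:b} hold, let $|y_i|\le1$, and let $s_y^2=\min_{y\in\R}\frac1M\sum_i(y_i-y)^2$. Consider gradient descent with step size $\eta\lambda_*/2$. Each of the following statements holds with probability at least $1-1/n$.
\begin{enumerate}[(i)]
\item If $\eta\le1$ and $\eta s_y\ge2M/B$, then
\[
\risk_t^{1/2}\ge s_y-Cte^{-c\tau}-n^{-\beta}\ge s_y/2\qquad\text{for all }t\le\min\{T,\;c\,s_ye^{c\tau}\}.
\]
\item Let $\eta=1$ and $\epsilon>0$, and let the pairwise angles of the inputs be at least $\vartheta>0$. There are $T_0,L_0,u_0,\tau_0>0$, depending only on $M,\vartheta,\epsilon,\alpha$, such that $T\ge T_0$, $L\ge L_0$, $u\le u_0$ and $\tau\le\tau_0$ imply
\[
\min_{t\le T_0}\risk_t\le\epsilon.
\]
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:fixed}
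Fix a sufficiently large precision $p$. Let $L$ be sufficiently large, $n\ge e^L$ and $E=\lceil4\log_2n\rceil$. Consider two orthonormal inputs in dimension $\lceil\sqrt n\rceil$ with labels $1$ and $-1$. Let $T_*$ be the first iteration at which gradient descent with step size $\lambda_*/2$ has $\risk_t\le1/8$. With probability at least $1-2/n$,
\[
T_*\ge c\exp\big(cu^{2/3}(L-\log_2\log_2n)\big),\qquad\text{and}\qquad T_*\le C\quad\text{if }n\ge2^{2^L}.
\]
\end{corollary}

\begin{proof}
Take $\alpha=1/5$ and $T=\lfloor B\rfloor$. Since $B\ge e^{\beta L}$, both assumptions hold and $ce^{c\tau}\le T$, provided that $u$ is small and $L$ is large. Apply Theorem~\ref{thm:gd} with $s_y=1$ and $\epsilon=1/8$.
\end{proof}

\begin{remark}
Theorem~\ref{thm:gd} also applies to polynomial widths. Let $L$ be a large power of two, let $n$ be a fixed large power of $L$, and take the data of Corollary~\ref{cor:fixed}. With $u=1/L$, the risk stays at $1-o(1)$ or above for $n^\beta$ iterations. With $u=1/L^2$, the same initial network fits the data in a bounded number of iterations. Thus the failure is caused by rounding and not by depth alone.
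\end{remark}

\appendix
\section{Appendix}

\subsection{Proofs of Lemmas~\ref{lem:neuron} and~\ref{lem:smooth}}\label{app:neuron}

Let $e=\phi-\varrho$. A rounding map has neither underflow nor overflow on $[n^{-3},n^3]$, so
\begin{equation}\label{eq:e}
|e(y)|\le u(|y|+y^2)+n^{-3}.
\end{equation}
The integral of $e$ between two consecutive values of $\phi$ vanishes. Hence $|\int_0^ye|\le Cu^2(1+y^4)$. For locally Lipschitz $F$, integration by parts gives
\begin{equation}\label{eq:dual}
|\E\,e(\xi)F(\xi)|\le Cu^2\big(\E F(\xi)^2+\E F'(\xi)^2\big)^{1/2}.
\end{equation}
In particular, $2\E\phi(\xi)^2=1+O(u^2)$ and $\cC(0)=1/\pi+O(u^2)$.

Let $F_k$ denote the coefficients of $F$ in the orthonormal Hermite basis. Then $\E F'(\xi)^2=\sum_kkF_k^2$ and $\E F(\xi)G(\xi')=\sum_kF_kG_k\cos^k\theta$. By duality, \eqref{eq:dual} implies
\begin{equation}\label{eq:hminus}
\sum_k\frac{e_k^2}{k+1}\le Cu^4.
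\end{equation}
We also use the standard facts~\cite{CS,DFS} that $\varrho_k^2\le C(k+1)^{-5/2}$ and
\begin{equation}\label{eq:arccos}
2\E\varrho(\xi)\varrho(\xi')=\cos\theta+\frac{\sin\theta-\theta\cos\theta}\pi,\qquad 2\PP(\xi>0,\xi'>0)=1-\frac\theta\pi.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:neuron}]
(ii) Write $\Delta F=F(\xi)-F(\xi')$. Then $1-\cC(\cos\theta)=\E(\Delta\varrho+\Delta e)^2/(2\E\phi^2)$. The term $\E(\Delta\varrho)^2$ is given by~\eqref{eq:arccos} and is $O(\theta^2)$. By~\eqref{eq:hminus} and the Cauchy--Schwarz inequality,
\[
|\E\,\Delta\varrho\,\Delta e|=2\Big|\sum_k\varrho_ke_k(1-\cos^k\theta)\Big|\le Cu^2\Big(\sum_{k\ge1}k^{-3/2}\min\{1,k\theta^2\}^2\Big)^{1/2}\le Cu^2\theta^{1/2}.
\]
This gives the expansion with $V=\E(\Delta e)^2/(2\E\phi^2)$, and $V\le Cu^2$ by~\eqref{eq:e}.

For the lower bound, consider the intervals between consecutive values of $\phi$ that lie in $[1,2]$. Their lengths are of order $u$. We have $e\le-cu$ on the second quarter of each of them and $e\ge cu$ on the third quarter. Let $S$ be the set of $(y,y')$ with $y$ in a second quarter, $y'$ in a third quarter and $|y-y'|\le\theta$. If $\theta\le u$, then each interval contributes area at least $c\theta^2$ to $S$. If $\theta\ge u$, then $S$ has area at least $c\theta$. The density of $(\xi,\xi')$ is at least $c/\theta$ on $S$. Thus $\PP(S)\ge c\min\{\theta,u\}/u$, and $V\ge cu\min\{\theta,u\}$.

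(i) The derivative of $\PP(\xi>y,\xi'>y')$ with respect to the correlation is the joint density at $(y,y')$. Since $\phi$ is non-decreasing, so is $\cC$. For $\theta\le u$, the pairs just counted lie in a common interval and have $|\Delta\phi|\ge cu$. This gives the lower bound for $\theta\le u$, and monotonicity gives it for $\theta\ge u$. The same derivative formula yields
\[
\PP(\xi\le y<\xi')=\frac1{2\pi}\int_0^\theta e^{-y^2/(1+\cos s)}\,ds\le\frac{\theta}{2\pi}e^{-y^2/2}.
\]
Hence $\E(\Delta\phi)^2\le\E|\Delta(\phi^2)|\le C\theta\int e^{-y^2/2}\,d\phi^2(y)\le C\theta$.

(iii) We have $\E\phi^2\cdot\cC'(\cos\theta)=\sum_kk(\varrho_k+e_k)^2\cos^{k-1}\theta$. By~\eqref{eq:arccos}, the terms with $\varrho_k^2$ sum to $(1-\theta/\pi)/2$. By~\eqref{eq:hminus}, the mixed terms contribute at most $Cu^2(\sum_kk^{1/2}\cos^{2k-2}\theta)^{1/2}\le Cu^2\theta^{-3/2}$. The terms with $e_k^2$ contribute at most $Cu^4\sup_kk^2\cos^{k-1}\theta\le Cu^4\theta^{-4}$.

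(iv) Let $\mathsf N$ be the standard normal distribution function. Then $\PP(\xi'>0\mid\xi=y)=\mathsf N(y\cot\theta)$. In particular, $0\le P\le P(0)$, and $P(0)=2\E\xi\phi(\xi)=1+O(u^2)$. Differentiating and integrating by parts, we find
\[
-P'(\theta)=\frac1\pi\int\frac{y}{\sin^2\theta}\,e^{-y^2/(2\sin^2\theta)}\,d\phi(y)=\frac1\pi\int_0^\infty(s^2-1)\,e^{-s^2/2}\,\frac{\phi(s\sin\theta)}{\sin\theta}\,ds.
\]
This is bounded because $\phi(y)\le2|y|$. By~\eqref{eq:e}, it equals $(1+O(u))/\pi$ whenever $\sin\theta\ge1/n$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:smooth}]
(i) As $\psi$ is odd, the expectation equals $2\E\psi(Y+r)$. Let $v^2$ be the variance of $Y$. If $r\ge v$, then $\E\psi(Y+r)\le2\E|Y+r|\le4r$. For $r<v$, this expectation has derivative $v^{-2}\E\,Y\psi(Y+r)\le4$, and it vanishes at $r=0$. The increments of $\phi$ are at most those of $\psi$.

(ii) Let $\phi_q=\varrho\circ\psi_q$. The three quantities are $2\E\phi_q(\xi)^2$, $\E\phi_q(\xi)^2(\xi^2-1)$ and $2\E\xi\phi_q(\xi)$. Each equals $1$ if $\phi_q$ is replaced by $\varrho$, so \eqref{eq:e} and~\eqref{eq:dual} give the first claim. Next, let $k(y)=-2(\mathsf N(y\cot\theta)\mu(y))'$. Then $P_{[q]}(\theta)=q^{-1}\int_0^\infty\phi(y)k(y/\sqrt q)\,dy$. The derivative in $\log q$ is bounded by $C\int_0^\infty(y|k|+y^2|k'|)\,dy$. This is bounded uniformly in $\theta$, because $y^j\partial_y^j\mathsf N(y\cot\theta)$ is for $j\le2$.
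\end{proof}

\subsection{Auxiliary results}\label{app:aux}

For the rest of the appendix, we rescale the hidden layers $1\le l\le L-1$. We divide $z_l$ and $h_l$ by $\sqrt2\sigma$, and we divide $g_l$ and $\delta_l$ by $\sqrt{2/n}$. Then $h_l=\phi(z_l)$ and $\delta_l=\one_{z_l>0}\tilde\psi(g_l)$. On $\R^n$, we use $\ip vw=\frac1n\sum_kv_kw_k$, the associated norm $\|\cdot\|$, and $\|v\|_1=\frac1n\sum_k|v_k|$. Define
\[
H_1^{ab}=\cos\theta_1^{ab},\qquad H_{l+1}^{ab}=2\ip{h_l^a}{h_l^b},\qquad D_{L-1}^{ab}=1,\qquad D_{l-1}^{ab}=2\ip{\delta_l^a}{\delta_l^b}.
\]
From now on, $A_l$ is the matrix at \emph{initialisation}. We write $\omega_b^a=\omega_b^{t(a)}$, and $x^a$ for the input of pass $a$. Put $Z_1^a=A_1x^a/(\sqrt2\sigma)$ and $G_{L-1}^a=G_{L-1}=\sqrt{n/2}\,A_L^T$. Inserting Definition~\ref{def:training} into Definition~\ref{def:backprop} gives, for $2\le l\le L-1$,
\begin{equation}\label{eq:system}
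\begin{aligned}
z_1^a&=Z_1^a+\frac{\gamma^3}\Lambda\sum_{b\prec a}\omega_b^a(x^a\cdot x^b+1)\delta_1^b,&
z_l^a&=A_lh_{l-1}^a+\frac\gamma\Lambda\sum_{b\prec a}\omega_b^a(H_l^{ab}+\gamma^2)\delta_l^b,\\
g_{L-1}^a&=G_{L-1}+\frac\gamma\Lambda\sum_{b\prec a}\omega_b^ah_{L-1}^b,&
g_{l-1}^a&=A_l^T\delta_l^a+\frac\gamma\Lambda\sum_{b\prec a}\omega_b^aD_{l-1}^{ab}h_{l-1}^b,
\end{aligned}
\end{equation}
and
\begin{equation}\label{eq:f}
f^a=\frac2\gamma\ip{G_{L-1}}{h_{L-1}^a}+\frac1\Lambda\sum_{b\prec a}\omega_b^a(H_L^{ab}+\gamma^2).
\end{equation}
At each time, we perform all forward passes before all backward passes. Let $N=M(T+1)$ be the number of passes. The first lemma splits off the Gaussian parts of the matrix-vector products.

\begin{lemma}\label{lem:coupling}
On an extension of the probability space, there are matrices $\Xi_l,\Upsilon_l\in\R^{n\times N}$, $1\le l\le L-1$, with jointly independent standard Gaussian entries, and random vectors $\mathsf z_l^a,\mathsf g_l^a\in\R^N$, with the following properties. Write $Z_l^a=\Xi_l\mathsf z_l^a$ and $G_l^a=\Upsilon_l\mathsf g_l^a$.
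\begin{enumerate}[(i)]
\item $Z_1^a$ and $G_{L-1}^a$ are the vectors defined above, $\mathsf z_l^a\cdot\mathsf z_l^b=H_l^{ab}$, and $\mathsf g_l^a\cdot\mathsf g_l^b=D_l^{ab}$.
\item For $2\le l\le L-1$,
\[
A_lh_{l-1}^a-Z_l^a\in\operatorname{span}\{\delta_l^b\colon b\prec a\},\qquad A_l^T\delta_l^a-G_{l-1}^a\in\operatorname{span}\{h_{l-1}^b\colon t(b)\le t(a)\}.
\]
\item With probability at least $1-n^{-2}$, for all $2\le l\le L-1$, all $b$ and all $h=\sum_a\nu_ah_{l-1}^a$,
\[
\ip{\delta_l^b}{A_lh}=\Big\langle\delta_l^b,\sum_a\nu_aZ_l^a\Big\rangle+\ip{G_{l-1}^b}{h}+\Ot(n^{-1/2})\,\|\delta_l^b\|\,\|h\|.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Obtain $\Xi_1$ by applying $\sqrt{d/2}\,A_1$ to an orthonormal basis of the span of the inputs. Take $G_{L-1}$ as the first column of $\Upsilon_{L-1}$. Fill up both matrices with independent columns, and reveal $A_1$ and $A_L$ at the start.

By~\eqref{eq:system}, each remaining matrix $A=A_l$ is accessed only through products $Ah$ and $A^T\delta$ with vectors determined by the past. Apply the Gram--Schmidt process to the vectors $h_{l-1}^a$, in the order of their use, to obtain $e_1,\dots,e_N$. Apply it to the $\delta_l^a$ to obtain $e'_1,\dots,e'_N$. A linearly dependent vector yields $0$.

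At any moment, let $\Pi$ and $\Pi'$ be the orthogonal projections onto the spans of the $e_k$ and of the $e_j'$ used so far. Conditionally on the past, $(I-\Pi')A(I-\Pi)$ has the same law as it would have for fixed projections. This follows by induction, since orthogonal components of a Gaussian matrix are independent.

When $e_k\neq0$ is used, $(I-\Pi')Ae_k/\sqrt2$ is thus conditionally standard Gaussian on the kernel of $\Pi'$. Adding an independent standard Gaussian vector in the range of $\Pi'$, we obtain a standard Gaussian vector $\xi_k$ independent of the past. If $e_k=0$, we draw $\xi_k$ independently. Construct $\zeta_j$ from $A^Te_j'$ in the same way. Let the $\xi_k$ be the columns of $\Xi_l$ and the $\zeta_j$ those of $\Upsilon_{l-1}$. Put $\mathsf z_l^a=\sqrt2(\ip{e_k}{h_{l-1}^a})_k$ and $\mathsf g_{l-1}^a=\sqrt2(\ip{e_j'}{\delta_l^a})_j$. This gives (i) and (ii).

Suppose that $e_j'\ne0$ is used before $e_k\ne0$. Then $A^Te_j'-\sqrt2\zeta_j$ is orthogonal to $e_k$, so
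\[
\ip{e_j'}{Ae_k}-\sqrt2\ip{e_j'}{\xi_k}-\sqrt2\ip{\zeta_j}{e_k}=-\sqrt2\ip{e_j'}{\xi_k}\sim\mathcal N(0,2/n).
\]
The case of the opposite order is symmetric. With the stated probability, all these defects are at most $Bn^{-1/2}$. Bilinearity gives (iii).
\end{proof}

The vectors $\mathsf z_l^a,\mathsf g_l^a$ depend on the Gaussian matrices, so we need a uniform law of large numbers. We say that $F\colon\R^{2N}\to\R$ has \emph{complexity at most $W$} if $|F(X)|\le W(1+|X|^2)$ and $F$ can be evaluated from the coordinates of $X$ and arbitrary real constants in $W$ operations. An operation is an addition, a multiplication, or an application of $\one_{(0,\infty)}$ or $\fl$. For a given layer $l$, let $\Eh F$ be the average of $F$ over the rows of $(\Xi_l,\Upsilon_l)$. Let $\E F$ be its standard Gaussian expectation.

\begin{lemma}\label{lem:lln}
With probability at least $1-n^{-2}$, all entries of all $\Xi_l,\Upsilon_l$ are at most $B$ in absolute value, and
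\[
|\Eh F-\E F|\le(BW)^Cn^{-1/2}
\]
for all layers, all $W\le n$ and all $F$ of complexity at most $W$.
\end{lemma}

\begin{proof}
We use two classical results. First, suppose that membership in the sets of a class with $k$ real parameters is decided by at most $t$ arithmetic operations and comparisons. Then the class has VC dimension $O(kt)$~\cite{GJ}, \cite[Theorem 8.4]{AB}. Second, for a class of VC dimension $v$ and $n$ independent samples, with probability $1-\delta$, all empirical frequencies are within $C\sqrt{(v\log n+\log(1/\delta))/n}$ of the probabilities~\cite[Chapters 3 and 4]{AB}.

There are at most $(C(W+N))^{2W}$ ways to arrange $W$ operations. Fix one, and regard the constants and a level $s$ as parameters. Since $\#\mathbb M\le n^2$, binary search evaluates $\fl$ with $O(\log n)$ comparisons. So the sets $\{F>s\}$ have VC dimension $O(W^2\log n)$. By a union bound, all their frequencies have error at most $CWn^{-1/2}\log n$. Integrate this over $|s|\le W(1+2NB^2)$. The Gaussian tail bound controls both the entries of the matrices and the remaining part of $\E F$.
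\end{proof}

\subsection{Proof of Theorem~\ref{thm:kernel}}\label{app:kernel}

We work on the events of Lemmas~\ref{lem:coupling} and~\ref{lem:lln}. Put $\varepsilon=n^{-\alpha/8}$ and $\rho=\gamma^{1/8}$. Then $\rho\le\varepsilon$ and $n^{-1/2}\le\gamma\varepsilon$.

Inside $\Eh$ and $\E$, we regard $Z_l^a$ and $G_l^a$ as linear functions of a row, with their coefficient vectors frozen. Under $\E$, the families $(Z_l^a)_a$ and $(G_l^a)_a$ are then independent and Gaussian, with covariances $H_l$ and $D_l$. Every function averaged below has complexity at most $B^C$. So exchanging $\Eh$ and $\E$ costs $\Ot(n^{-1/2})$. Rows with an entry exceeding $B$ contribute less than any power of $1/n$ to the expectations, and we ignore them.

We prove the following statements by induction in the order of the computation.
\begin{itemize}
\item[(H1)] $H_l^{aa}\in[q_l/2,2q_l]$, and $z_l^a=Z_l^a+\sum_{b\prec a}c_l^{ab}\delta_l^b$ with $|c_l^{ab}|\le B^{C_1}\gamma$.
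\item[(H2)] $D_l^{aa}\in[\tilde q_l/2,2\tilde q_l]$, and $v_l^a:=g_l^a-G_l^a$ satisfies $\|v_l^a\|\le\gamma^{3/4}$.
\item[(H3)] For $l\le L-2$, the matrix $D_l$, restricted to the passes of all completed times, has smallest eigenvalue at least $B^{-C_2}$.
\end{itemize}
The absolute constants $C_1$ and $C_2$ are determined by the main terms in Steps 3 and 6. The exponents hidden in $\Ot$ may depend on them, and $\beta$ is chosen last. In particular, these exponents do not grow during the induction. Steps 1 and 2 draw consequences of the hypotheses in one layer $l$. Steps 3 to 6 carry the induction through one time. We omit the index $l$ where possible.

\medskip\noindent\textbf{Step 1: Covariances.}
Let $\mathcal B$ be the set of neurons at which $|v^b|>\rho$ for some $b$ for which (H2) is already known. By (H2), it contains a fraction $\lesssim\gamma^{5/4}$ of the neurons. All entries of $Z^a$ and $G^a$ are $\lesssim1$. Also $|\delta^b|\le2|g^b|$ and $|h^a|\le2|z^a|$. Hence each of $Z^a,G^b,g^b,\delta^b,z^a,h^a$, restricted to $\mathcal B$, has squared norm $\lesssim\gamma^{5/4}$. So $\mathcal B$ contributes $\Ot(\gamma^{5/4})$ to any inner product of these vectors.

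Outside $\mathcal B$, their entries are $\lesssim1$, and $|z^a-Z^a|\le r$ for some $r=B^C\gamma$. There we have, by monotonicity,
\begin{align*}
|h^a-\phi(Z^a)|&\le\Omega^a:=\phi(Z^a+r)-\phi(Z^a-r),\\
|\delta^b-\one_{Z^b>0}\tilde\psi(G^b)|&\lesssim\one_{|Z^b|\le r}+\tilde\psi(G^b+\rho)-\tilde\psi(G^b-\rho).
\end{align*}
By Lemma~\ref{lem:smooth}(i), the right-hand sides have averages $\Ot(\gamma)$ and $\Ot(\rho)$. It follows that
\begin{align}
H_{l+1}^{ab}&=2\,\E\phi(Z^a)\phi(Z^b)+\Ot(\gamma),\label{eq:H}\\
D_{l-1}^{ab}&=(1-\theta_l^{ab}/\pi)\,\E\tilde\psi(G^a)\tilde\psi(G^b)+\Ot(\rho).\label{eq:D}
\end{align}
For $a=b$, the main terms are $Q(H_l^{aa})$ and $\tilde Q(D_l^{aa})$. By Lemma~\ref{lem:smooth}(ii), errors grow by a factor at most $1+Cu^2$ per layer. Since $Le^{Cu^2L}\lesssim1$, we obtain
\begin{equation}\label{eq:variances}
H_{l+1}^{aa}=q_{l+1}+\Ot(\gamma),\qquad D_{l-1}^{aa}=\tilde q_{l-1}+\Ot(\rho).
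\end{equation}
This propagates the variance bounds in (H1) and (H2). By Lemma~\ref{lem:smooth}(i), rescaling $Z^a$ and $Z^b$ to variance $q_l$ changes~\eqref{eq:H} by $\Ot(\gamma)$. This gives~\eqref{eq:orbit}.

\medskip\noindent\textbf{Step 2: The average response of a layer.}
Let $G=\Upsilon_l\mathsf g$ with $|\mathsf g|\lesssim1$. We claim that
\begin{equation}\label{eq:response}
\ip G{h^a}=\frac12\sum_{b\prec a}\E[GG^b]\;m_l\chi_l(\theta_l^{ab})\,c^{ab}+\Ot(\gamma\varepsilon).
\end{equation}
Write $Z=Z^a$, and let $\mathcal N$ be the event that $|Z^b|\le3r$ for some $b\prec a$. Given $Z^b$ with $|Z^b|\le3r$, the variable $Z$ is Gaussian with mean at most $6r$ in absolute value. Lemma~\ref{lem:smooth}(i) then bounds the conditional expectation of $\Omega^a$ by $56r$, whatever the conditional variance. Since $\PP(|Z^b|\le3r)\lesssim\gamma$, we get
\begin{equation}\label{eq:corner}
\E\,\Omega^a\one_{\mathcal N}\lesssim\gamma^2.
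\end{equation}
Outside $\mathcal B\cup\mathcal N$, the signs of $z^b$ and $Z^b$ agree. So $z^a-Z$ lies between $S_-$ and $S_+$ there, where
\[
S_\pm=\sum_{b\prec a}c^{ab}\,\one_{Z^b>0}\,\tilde\psi(G^b\pm\rho\operatorname{sign}c^{ab}).
\]
We take $r$ large enough that $|S_\pm|\le r$ for all values of the indicators. On $\mathcal N\setminus\mathcal B$, we have $|h^a-\phi(Z+S_+)|\le\Omega^a$. Therefore
\begin{equation}\label{eq:sandwich}
|\ip G{h^a}-\E\,G\phi(Z+S_+)|\lesssim\E[\phi(Z+S_+)-\phi(Z+S_-)]+\gamma\varepsilon.
\end{equation}

Let $S\in\{S_-,S_+\}$ and $\Gamma\in\{1,G\}$. Write $Z^b=k_bZ+Y^b$, where the $Y^b$ are independent of $Z$ and $|k_b|\le2$. Let $S_y$ result from $S$ on replacing each $Z^b$ by $k_by+Y^b$. Almost surely,
\[
\phi(Z+S)-\phi(Z)=\int(\one_{Z+S>y}-\one_{Z>y})\,d\phi(y).
\]
The integrand vanishes unless $|Z-y|\le r$, and the same is true with $S_y$ in place of $S$. If $|Z-y|\le r$, then $S=S_y$ outside $\mathcal N$. By~\eqref{eq:corner}, replacing $S$ by $S_y$ costs $\Ot(\gamma^2)$ in expectation.

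Now $(\Gamma,S_y)$ is independent of $Z$. Let $\mu_Z$ be the density of $Z$. Integrating over $Z$ turns the integrand into $\mu_Z(y)S_y$, up to an error $r^2\sup_{|y'-y|\le r}|\mu_Z'(y')|$. The integral of this error against $d\phi$ is $\Ot(\gamma^2)$, since $\phi(y)\le2|y|$. By the definition of $P$ in~\eqref{eq:maps}, we conclude that
\[
\E\,\Gamma\big(\phi(Z+S_\pm)-\phi(Z)\big)=\frac12\sum_{b\prec a}c^{ab}P_{[H^{aa}]}(\theta^{ab})\;\E\,\Gamma\tilde\psi(G^b\pm\rho\operatorname{sign}c^{ab})+\Ot(\gamma^2).
\]
By Lemma~\ref{lem:smooth}(i), the last expectation is $\E\Gamma\tilde\psi(G^b)+\Ot(\rho)$. For $\Gamma=1$, the main term vanishes by oddness. So the right-hand side of~\eqref{eq:sandwich} is $\Ot(\gamma\varepsilon)$. For $\Gamma=G$, Gaussian regression gives $\E G\tilde\psi(G^b)=\tilde\kappa(D^{bb})\E[GG^b]$, while $\E G\phi(Z)=0$. Finally, \eqref{eq:variances} and Lemma~\ref{lem:smooth}(ii) give
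\[
P_{[H^{aa}]}(\theta)\,\tilde\kappa(D^{bb})=m_l\chi_l(\theta)+\Ot(\rho).
\]
This proves~\eqref{eq:response}.

\medskip\noindent\textbf{Step 3: The forward passes.}
By~\eqref{eq:system}, (H1) holds for $l=1$ with $c_1^{ab}=\Ot(\gamma^3)$. Suppose that it holds in a layer $l\le L-2$. By Lemma~\ref{lem:coupling}(ii), we can write
\[
A_{l+1}h_l^a-Z_{l+1}^a=\sum_bo_l^{ab}\delta_{l+1}^b,\qquad o_l^{ab}=0\text{ unless }b\prec a.
\]
Lemma~\ref{lem:coupling}(iii) gives, for every completed backward pass $b'$,
\begin{equation}\label{eq:onsager}
\frac12\sum_bD_l^{b'b}o_l^{ab}=\ip{G_l^{b'}}{h_l^a}+\Ot(n^{-1/2}).
\end{equation}
Compare this with~\eqref{eq:response} for $G=G_l^{b'}$, and invert $D_l$ using (H3). We find
\begin{equation}\label{eq:o}
o_l^{ab}=m_l\chi_l(\theta_l^{ab})c_l^{ab}+\Ot(\gamma\varepsilon).
\end{equation}
By~\eqref{eq:system} and~\eqref{eq:variances}, the representation in (H1) therefore holds in layer $l+1$ with
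\begin{equation}\label{eq:c}
c_{l+1}^{ab}=m_l\chi_l(\theta_l^{ab})\,c_l^{ab}+\frac\gamma\Lambda\,\omega_b^a\,q_{l+1}\cos\theta_{l+1}^{ab}+\Ot(\gamma\varepsilon).
\end{equation}
Here $0\le m_l\chi_l\le1+Cu^2$. So the accumulated error is $\Ot(\gamma\varepsilon)$, which is less than $\gamma$, and the main term is at most $\gamma BLe^{Cu^2L}$. This fixes $C_1$ and proves (H1).

Inserting~\eqref{eq:response} for $G=G_{L-1}$ into~\eqref{eq:f}, we obtain $f^a=\gamma^{-1}\sum_{b\prec a}c_L^{ab}+\Ot(\varepsilon)$, with $c_L^{ab}$ given by one further step of~\eqref{eq:c}. Solving this recursion yields~\eqref{eq:output}.

\medskip\noindent\textbf{Step 4: The chain reaction.}
Let $a\ne b$ be passes whose forward parts are complete. If $\theta_l^{ab}\ge\gamma^{4/5}$, then the error in~\eqref{eq:orbit} is negligible against the lower bound in Lemma~\ref{lem:neuron}(i). So $(\theta_{l+1}^{ab})^2\ge c_0u\min\{\theta_l^{ab},u\}$ for some absolute $c_0\le1$. Consequently,
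\begin{equation}\label{eq:sqrt}
\min\Big\{1,\frac{\theta_{l+1}^{ab}}{c_0u}\Big\}\ge\min\Big\{1,\frac{\theta_l^{ab}}{c_0u}\Big\}^{1/2},
\end{equation}
and in particular $\theta_{l+1}^{ab}\ge\gamma^{4/5}$. As $\gamma^{4/5}\ge1/n$, estimate~\eqref{eq:chain} follows once we show $\theta_4^{ab}\ge\gamma^{4/5}$. For different samples, this follows from $\theta_1^{ab}\ge1/B$ and~\eqref{eq:sqrt}.

Otherwise, we may assume $b\prec a$. By admissibility, there is a pass $b_0$ with $t(b_0)=t(a)-1$ and $|\omega_{b_0}^a|\ge1/B$. We have $\cos\theta_3^{ab_0}\ge1/5$ by Lemma~\ref{lem:neuron}(i), and $m_3\chi_3(\theta_3^{ab_0})\ge1/3$ by Lemma~\ref{lem:neuron}(iv). All main terms in~\eqref{eq:c} have the sign of $\omega_{b_0}^a$. Hence \eqref{eq:o} gives $|o_3^{ab_0}|\ge B^{-C}\gamma$. On the other hand, $o_3^{bb_0}=0$, since $t(b_0)\ge t(b)$. Subtracting the equations~\eqref{eq:onsager} for $a$ and $b$ and using (H3), we obtain
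\[
\|h_3^a-h_3^b\|_1\ge B^{-C}\gamma.
\]

We now use that the activations are floating-point numbers. Let $s=\gamma^{5/9}$ and consider the neurons at which $h_3^a\ne h_3^b$. If the larger of the two values is at least $s$, then they differ by at least $us/2$. If not, then they differ by at most $s$, and one of $z_3^a,z_3^b$ lies in $(0,2s)$. By Step 1, this second case concerns a fraction $\lesssim s$ of the neurons. Therefore
\[
\|h_3^a-h_3^b\|_1\lesssim s^{-1}\|h_3^a-h_3^b\|^2+s^2.
\]
As $s^2$ is negligible against $B^{-C}\gamma$, we get $\|h_3^a-h_3^b\|\ge B^{-C}\gamma^{7/9}$. By~\eqref{eq:variances}, the norms of $h_3^a$ and $h_3^b$ differ only by $\Ot(\gamma)$. Hence $\theta_4^{ab}\ge B^{-C}\gamma^{7/9}\ge\gamma^{4/5}$.

\medskip\noindent\textbf{Step 5: The backward passes.}
By~\eqref{eq:system}, $\|v_{L-1}^a\|\lesssim\gamma$. Suppose that (H2) holds in a layer $l\ge2$. By~\eqref{eq:system} and Lemma~\ref{lem:coupling}(ii), we have $v^a=\sum_{t(b)\le t(a)}\nu_bh^b$ for some real $\nu_b$. We need no bound on these coefficients. Let $\bar v$ be $\sum_b\nu_b\phi(Z^b)$, clipped to $[-\rho,\rho]$. Under $\E$, it is independent of $G^a$.

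Let $\mathcal F$ be the set of neurons at which some $Z^b$ is within distance $r$ of zero or of a jump of $\phi$. There are at most $Cu^{-1}\log n$ jumps in $[r,B^C]$. So $\mathcal F$ contains a fraction $\lesssim\gamma$ of the neurons. Outside $\mathcal B\cup\mathcal F$, we have $\bar v=v^a$ and $\delta^a=\one_{Z^a>0}\tilde\psi(G^a+\bar v)$. In particular, $\E\bar v^2\lesssim\|v^a\|^2+\gamma\lesssim\gamma$.

Put $\tilde\kappa=\tilde\kappa(D^{aa})$. Differentiating the Gaussian density shows that $\E\tilde\psi(G^a+y)=\tilde\kappa y+\Ot(y^2)$ for $|y|\le\rho$. For $Y=\Xi_l\mathsf z$ with any unit vector $\mathsf z$, it follows that
\begin{align*}
\ip Y{\delta^a}&=\E\,Y\one_{Z^a>0}\tilde\psi(G^a+\bar v)+\Ot(\gamma)
=\tilde\kappa\,\E\,Y\one_{Z^a>0}\bar v+\Ot(\gamma)\\
&=\tilde\kappa\,\Eh\,Y\one_{Z^a>0}\bar v+\Ot(\gamma)
\le\tilde\kappa\,(\Eh\,Y^2\one_{Z^a>0})^{1/2}\,\|v^a\|+\Ot(\gamma).
\end{align*}
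In the last step, we discarded $\mathcal B\cup\mathcal F$ and then applied the Cauchy--Schwarz inequality. By symmetry, $\E Y^2\one_{Z^a>0}=1/2$.

Now apply Lemma~\ref{lem:coupling}(iii) with $h=A_l^T\delta_l^a-G_{l-1}^a$, which is allowed by part (ii) of that lemma. By part (i), the corresponding combination of the $Z_l^b$ is $\sqrt2\|h\|Y$ for some $Y$ as above. Thus $\|h\|\le\sqrt2\sup_Y\ip Y{\delta_l^a}+\Ot(n^{-1/2})$. Together with~\eqref{eq:system}, this gives
\[
\|v_{l-1}^a\|\le(1+Cu^2)\|v_l^a\|+\Ot(\gamma).
\]
Summing over the layers, we obtain $\|v_{l-1}^a\|\lesssim\gamma$, which implies (H2).

\medskip\noindent\textbf{Step 6: Linear independence of the backward passes.}
Since $L$ is large, \eqref{eq:chain} gives $\theta_{L-1}^{ab}\in[B^{-3},\pi/2]$ for $a\ne b$. The matrix $J_l=(1-\theta_l^{ab}/\pi)_{a,b}$ has unit diagonal. Its entries are
\[
\frac12+\frac1\pi\arcsin(\cos\theta_l^{ab})=\frac12+\sum_{j\ge0}s_j(\cos\theta_l^{ab})^{2j+1},\qquad s_j\ge c(j+1)^{-3/2}.
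\]
Every term of this series is a positive semidefinite matrix. For $l=L-1$ and $j=\lceil B^7\rceil$, the off-diagonal powers are at most $1/(2N)$. Hence $\lambda_{\min}(J_{L-1})\ge s_j/2\ge cB^{-11}$. By~\eqref{eq:D}, also $\lambda_{\min}(D_{L-2})\ge cB^{-11}$.

For the lower layers, note that $\tilde\psi(G^a)-\tilde\kappa(D^{aa})G^a$ is uncorrelated with every $G^b$. So the covariance matrix of the $\tilde\psi(G^a)$ has smallest eigenvalue at least $(1-Cu^2)\lambda_{\min}(D_l)$. By the Schur product theorem, entrywise multiplication by $J_l$ does not decrease the smallest eigenvalue. Therefore
\[
\lambda_{\min}(D_{l-1})\ge(1-Cu^2)\lambda_{\min}(D_l)-\Ot(\rho).
\]
Iterating gives the lower bound $cB^{-11}e^{-Cu^2L}-\Ot(\rho)$. This fixes $C_2$, proves (H3), and closes the induction.

Finally, $\tilde\psi(G^a)$ and $\tilde\psi(G^b)$ are centred. By their Hermite expansions, their correlation is at most that of $G^a$ and $G^b$ in absolute value. Iterating~\eqref{eq:D} gives~\eqref{eq:grad}. \qed

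\subsection{Proof of Theorem~\ref{thm:constant}}\label{app:constant}

We work on the event of Theorem~\ref{thm:kernel}. Fix $a\ne b$, and write $\theta_l=\theta_l^{ab}$ and $\mathsf x_l=1-\cos\theta_l$. The error in~\eqref{eq:orbit} is negligible against $u^2=\theta_*^3$. By Lemma~\ref{lem:neuron}(ii), there are absolute constants $0<k_1<1<k_2$ such that
\begin{align*}
\mathsf x_{l+1}&\ge \mathsf x_l+cu^2&&\text{if }c_0u/2\le\theta_l\le k_1\theta_*,\\
\mathsf x_{l+1}&\le \mathsf x_l-c\,\mathsf x_l^{3/2}&&\text{if }k_2\theta_*\le\theta_l\le\pi/2.
\end{align*}
As $\cC_l$ is non-decreasing, the estimates at the endpoints also show that each of the conditions $\theta_l\ge k_1\theta_*$ and $\theta_l\le k_2\theta_*$ persists once it holds.

By~\eqref{eq:chain}, $\theta_l\ge c_0u/2$ for $l\ge4+\log_2\log_2n$. The first inequality then gives $\theta_l\ge k_1\theta_*$ after at most $C\theta_*^2/u^2=C/\theta_*$ further layers. The second gives $\mathsf x_l\le C/l^2$ for as long as it applies. Thus
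\[
\theta_l\in[k_1\theta_*,k_2\theta_*]\qquad\text{for all }l\ge l_1:=\lceil\log_2\log_2n+C/\theta_*\rceil.
\]
By Lemma~\ref{lem:neuron}(iii) and (iv),
\begin{equation}\label{eq:contract}
0\le\cC_l'(\cos\theta)\le1-\theta/4,\qquad\chi_l(\theta)\le1-\theta/4\qquad\text{for }\theta\in[k_1\theta_*,\pi/2].
\end{equation}
Let $\theta_l'$ be the angles of any other pair of distinct passes. At $l=l_1$, the cosines of $\theta_l$ and $\theta_l'$ differ by at most $C\theta_*^2$. By~\eqref{eq:orbit} and~\eqref{eq:contract},
\[
|\theta_l-\theta_l'|\le C\theta_*^{-1}|\cos\theta_l-\cos\theta_l'|\le C\theta_*e^{-c\theta_*(l-l_1)}+\Ot(\gamma)\qquad(l\ge l_1).
\]

Assume that $\tau$ exceeds a large constant, and let $l_2=\lfloor(l_1+L)/2\rfloor$. Then both $l_2-l_1$ and $L-l_2$ are at least $\tau/(4\theta_*)$. Hence
\[
\sum_{l\ge l_2}|\theta_l-\theta_l'|\le Ce^{-c\tau}+\Ot(\gamma),\qquad\prod_{k=l_2}^{L-1}(1-\theta_k/4)\le e^{-c\tau}.
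\]
Formula~\eqref{eq:kernel} is a convex combination with deterministic weights. For $l<l_2$, the combined terms are at most $e^{-c\tau}$ for both pairs. For $l\ge l_2$, they differ by at most $Ce^{-c\tau}+\Ot(\gamma)$, since the $\chi_k$ are Lipschitz with values in $[0,1]$. Let $K_*$ be the value of~\eqref{eq:kernel} for one pair of distinct passes. Then
\[
|K^{ab}-K_*|\le Ce^{-c\tau}+\Ot(\gamma)\qquad\text{for all }a\ne b.
\]
If $\tau$ does not exceed the large constant, this bound is trivial. Inserting it into~\eqref{eq:output} proves~\eqref{eq:constant}. The last claim follows from~\eqref{eq:grad} and the bound on the product. \qed

\subsection{Proof of Theorem~\ref{thm:gd}}\label{app:gd}

From the first time at which the coefficients of gradient descent are not $B$-admissible, replace them by arbitrary admissible ones. Theorems~\ref{thm:kernel} and~\ref{thm:constant} apply to the resulting sequence, which agrees with gradient descent before that time.

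\medskip\noindent\textbf{Part 1: Proof of (i).}
Let $F_t=K_*\sum_b\omega_b^t$ and $\epsilon_t=4Cte^{-c\tau}+n^{-\beta}$, with the constants of~\eqref{eq:constant}. The hypotheses imply $4/B\le s_y\le1$. So $\epsilon_t\le s_y/2$ in the stated range of $t$, if the constant in that range is small enough. We show by induction that the coefficients of gradient descent are admissible up to time $t$, that $|F_t|\le2$, and that $|f^{(t,i)}-F_t|\le\epsilon_t$ for all $i$.

This holds for $t=0$. Suppose that it holds up to time $t$. Then all residuals so far are at most $4$ in absolute value, and $\risk_t^{1/2}\ge s_y-\epsilon_t\ge s_y/2$. So one of the new coefficients is at least $\eta s_y/(2M)\ge1/B$ in absolute value. Thus the next step is admissible, and $\sum_b|\omega_b^{t+1}|\le4(t+1)$. Moreover,
\[
F_{t+1}=(1-\eta K_*)F_t+\eta K_*\cdot\frac1M\sum_i\big(y_i+F_t-f^{(t,i)}\big)
\]
is a convex combination of numbers in $[-2,2]$. With~\eqref{eq:constant}, this completes the induction and proves (i).

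\medskip\noindent\textbf{Part 2: Proof of (ii).}
Let $\theta_l^{ij}$ be the angles between the passes $(0,i)$ and $(0,j)$. Define
\[
\Theta=\sum_{l=2}^L\frac{w_l}\Lambda\Theta_l,\qquad\Theta_l^{ij}=\cos\theta_l^{ij}\prod_{k=l}^{L-1}(1-\theta_k^{ij}/\pi).
\]
Each $\Theta_l$ has unit diagonal and is positive semidefinite by the Schur product theorem. So the eigenvalues of $\Theta$ lie in $[0,M]$. We show that they are bounded below and that $K^{ab}$ is close to $\Theta$.

Let $i\ne j$. For small $u$, we have $\vartheta\ge k_1\theta_*$, so $\theta_k^{ij}\ge k_1\theta_*$ for all $k$ by Appendix~\ref{app:constant}. For angles in $[k_1\theta_*,\pi/2]$, Lemma~\ref{lem:neuron}(ii) shows that a layer decreases $\mathsf x=1-\cos\theta$ by at most $C\mathsf x^{3/2}$. By monotonicity, we may compare with a small multiple of $k^{-2}$. This gives $\theta_k^{ij}\ge c_\vartheta(1/k+\theta_*)$ for some $c_\vartheta>0$.

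Consequently, there is $\epsilon_1=\epsilon_1(M,\vartheta)>0$ such that $\Theta_l^{ij}\le1/(2M)$ whenever $l\le\epsilon_1L$ or $L-l\ge1/(\epsilon_1\theta_*)$. For these $l$, we have $\lambda_{\min}(\Theta_l)\ge1/2$. Any $u^{-2}$ consecutive weights $w_l$ agree up to a constant factor. If $L\le u^{-2}$, then the layers $l\le\epsilon_1L$ therefore carry a fraction at least $c\epsilon_1$ of $\Lambda$. If $L>u^{-2}$, then the last $1/(\epsilon_1\theta_*)$ layers carry at most half of it, for small $u$. In both cases,
\[
\lambda_{\min}(\Theta)\ge\nu\qquad\text{for some }\nu=\nu(M,\vartheta)>0.
\]

Let $a=(t,i)$ and $b=(s,j)$ with $i\ne j$. The sequences $\theta_l^{ab}$ and $\theta_l^{ij}$ start at the same value and stay above $k_1\theta_*$. By~\eqref{eq:orbit} and~\eqref{eq:contract}, they differ by $\Ot(\gamma)$. Now telescope the products in~\eqref{eq:kernel}, using Lemma~\ref{lem:neuron}(iv) and $\sum_k\theta_k\prod_{k'>k}(1-\theta_{k'}/\pi)\le\pi$. This gives $|K^{ab}-\Theta^{ij}|\le Cu$.

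Next, let $i=j$, so that $\theta_1^{ab}=0$. Lemma~\ref{lem:neuron}(i) gives $(\theta_{l+1}^{ab})^2\le C\theta_l^{ab}+\gamma^{1/2}$. By induction, $\theta_l^{ab}\le C_0\gamma^{2^{-l}}$ for an absolute $C_0\ge1$. Let $l_0$ be the largest integer for which this bound is at most $u^2$. Then $l_0\ge1$, the angles up to layer $l_0$ sum to at most $2u^2$, and
\[
l_0\ge\log_2\log_2n-\log_2\log_2(1/u)-C_\alpha,
\]
where $C_\alpha$ depends only on $\alpha$. By Lemma~\ref{lem:neuron}(ii), each later layer increases $1-\cos\theta_l^{ab}$ by at most $Cu^2$. So $\theta_l^{ab}\le Cu\sqrt{l-l_0}$ for $l>l_0$. It follows that
\[
|K^{ab}-1|\le C\sum_l\theta_l^{ab}\le C\Big(\tau_0+u^{2/3}\big(\log_2\log_2(1/u)+C_\alpha\big)\Big)^{3/2}.
\]
Altogether, $|K^{(t,i),(s,j)}-\Theta^{ij}|\le\Delta$ for all $s<t$, where $\Delta\to0$ as $\tau_0,u_0\to0$.

Let $R^t=(f^{(t,i)}-y_i)_i$ and $y=(y_i)_i$. As long as gradient descent is admissible, \eqref{eq:output} gives
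\[
R^t=-y-\frac1M\sum_{s<t}\Theta R^s+U^t,\qquad\max_i|U_i^t|\le\Delta\sum_{s<t}\risk_s^{1/2}+n^{-\beta}.
\]
Hence $R^{t+1}=(I-\Theta/M)R^t+U^{t+1}-U^t$. We may assume $\epsilon\le1$. Choose $T_0$ with $(1-\nu/M)^{T_0}\le\sqrt\epsilon/2$. Then choose $\tau_0,u_0,L_0$ so that $\Delta$ and $n^{-\beta}$ are sufficiently small. By induction on $t\le T_0$,
\[
\risk_t^{1/2}\le(1-\nu/M)^t+CT_0^2(\Delta+n^{-\beta})\le(1-\nu/M)^t+\sqrt\epsilon/2.
\]
In particular, the coefficients stay below $B$. Admissibility can thus fail up to time $T_0$ only after all residuals have fallen below $M/B$, and then the risk is already at most $\epsilon$. Otherwise, $\risk_{T_0}\le\epsilon$. \qed

\end{document}
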